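# An implicit function theorem for the von Mises method, and maximum likelihood expansions to all orders

Claude

*Autonomous unpublished manuscript*

Non-parametric likelihood equations contain integrals of one empirical process with respect to another, and Gill (1987) found that this blocks the implicit function theorem. We show that no choice of norms makes such an integral continuously differentiable while keeping the empirical process bounded in probability. We then construct a von Mises calculus in which remainders are bounded by V-statistics, and prove an implicit function theorem for it. The sample space is arbitrary, and there is no Donsker, entropy or bounded variation condition.

We apply the theorem to likelihoods built from bounded measurable kernels by integration and smooth functions, maximized over a bounded set of measures carried by the observed points. If the parameter is identified and interior, and the information is non-singular, the estimator equals a V-statistic up to any power of $n^{-1}$. It is efficient when the model is correct. It satisfies a Berry–Esseen bound when its asymptotic variance is positive, and under Cramér's condition its studentized bootstrap has error $O(n^{-1+\epsilon})$.

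*Key words and phrases:* von Mises method, implicit function theorem, non-parametric maximum likelihood, bootstrap, frailty model.

## 1. Introduction

Maximum likelihood in a smooth parametric model has a short theory. The implicit function theorem makes the estimator a smooth function of sample averages. Asymptotic normality, higher order expansions and the accuracy of the bootstrap all follow from this.

Gill (1987) sought the same theory for the non-parametric maximum likelihood estimator (NPMLE), using the calculus of Reeds (1976). The likelihood equations involve the map $(x,y)\mapsto\int x\,dy$, which is not continuously differentiable in the supremum norm. He reported being unable to repair this with another topology, and had to assume that a differentiable solution exists; see also Gill & van der Vaart (1993). He asked for a general theory, and noted that his method could not tell whether the bootstrap improves on the normal approximation.

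Later work mostly went round the obstacle. Van der Vaart (1995) linearizes the equations at a consistent solution under a Donsker condition. This approach underlies the results of Murphy (1995) and Parner (1998) for frailty models and the general theory of Zeng & Lin (2010). Murphy & van der Vaart (2000) use Donsker conditions for the profile likelihood. These are first order results, and time-dependent covariates need path regularity such as bounded variation. Dudley (1992) and Dudley & Norvaiša (2011) make $\int x\,dy$ smooth on the real line by using $p$-variation norms, and Hirose (2016) differentiates implicit profile maximizers in normed spaces.

Less is known beyond first order. Cheng & Kosorok (2008) give rates for remainders, and Cheng & Huang (2010) prove first order validity of the bootstrap. The published Edgeworth expansions that we know concern explicit estimators or those with a finite-dimensional reduction, as in Lai & Wang (1993) and Gu (1992).

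Here we supply the missing implicit function theorem. Theorem 1 shows why a better norm cannot complete Reeds' programme. We therefore measure the distance from the true distribution $P$ to another distribution $Q$ by polynomials in $Q$, in the sense of von Mises (1947). We measure the unknown function in an $L^2$ space that changes with $Q$. Theorem 2, the main result, solves equations in this setting. It is deterministic, and it needs only that the linearized equation at $P$ has no non-zero solution. Probability enters separately, in Theorem 3.

Theorems 4 and 5 treat the NPMLE. No concavity is assumed, and the kernels in the likelihood need only be bounded and measurable. For the gamma frailty model of Clayton & Cuzick (1985) we verify the hypotheses with bounded covariate paths that have no regularity at all. The theory has limits: it does not cover unbounded kernels, or models such as current status data in which no support points of the unknown measure are observed.

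Several ideas are borrowed. Theorem 1 is an empirical, quantitative counterpart of a theorem of Lyons (1991), and treating iterated integrals as separate coordinates is the remedy of Lyons (1998). Our topology resembles that of graph limits (Lovász & Szegedy, 2006). The approximate inverse in Theorem 2 comes from the analysis of Nyström's method (Anselone, 1971). Empirical $L^2$ norms have replaced entropy conditions in entropic optimal transport (Rigollet & Stromme, 2022; González-Sanz & Hundrieser, 2023). Jourdain & Tse (2021) and Chassagneux, Szpruch & Tse (2022) obtain limit theorems and expansions for functionals whose derivatives are assumed to exist and to be controlled away from $P$.

## 2. Von Mises calculus without a norm

Throughout, $P_n$ is the empirical distribution of independent observations $X_1,\dots,X_n$ from $P$. The letters $c$ and $C$ denote positive constants that may change.

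### 2.1. Is there a better norm?

Suppose a bilinear map on normed spaces has a derivative that is continuous for uniform convergence on compact sets, as Reeds requires. Then the map is jointly continuous, and hence bounded. The δ-method also needs the empirical process to be tight. For the integral these demands are incompatible.

**Theorem 1.** *Let $P$ be uniform on $[0,1)$ and $\alpha_n=\sqrt n(P_n-P)$. Suppose two seminorms on the linear span of the possible values of the $\alpha_n$ satisfy*
$$\Big|\int\alpha[0,t]\,\beta(dt)\Big|\le\|\alpha\|_{(1)}\|\beta\|_{(2)}. \tag{1}$$
*Then $\max(\|\alpha_n\|_{(1)},\|\alpha_n\|_{(2)})$ is not $o_P(\sqrt{\log n})$.*

**Proof.** We couple two uniform samples $X$ and $Y$, one ternary digit at a time. Put $L=\lfloor\frac12\log_3n\rfloor$. Suppose $l<L$ digits have been drawn, and the cell $e$ of length $3^{-l}$ contains $N_e$ of the $X_i$ and $M_e$ of the $Y_i$. Form $\min(N_e,M_e)$ pairs in this cell. Draw the next digits of the $X_i$ independently. Give each paired $Y_i$ its partner's digit plus one, modulo 3, and give the other $Y_i$ independent digits. After $L$ steps draw all digits independently. Each sample is then i.i.d. uniform.

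Let $\alpha,\beta$ be the two empirical processes. Twice the integral in (1) is almost surely
$$W=\iint\operatorname{sign}(y-x)\,\alpha(dx)\beta(dy)=\sum_{l<L}W_l+W' .$$
Here $W_l=\sum_e\sum_{i,j}\operatorname{sign}(j-i)\,\alpha(e_i)\beta(e_j)$, where $e$ runs over the cells of length $3^{-l}$ and $e_0,e_1,e_2$ are its thirds. The term $W'$ comes from pairs $(x,y)$ in a common cell of length $3^{-L}$.

Given the first $l$ digits, the products of conditional means in $W_l$ cancel by antisymmetry. Each matched pair contributes $1/(3n)$ through the covariances. So for large $n$,
$$EW_l=\frac1{3n}\sum_eE\min(N_e,M_e)\ge\tfrac13\big(1-2\sqrt{3^l/n}\big)\ge\tfrac14 .$$
The $L^4$ norms of $\alpha(e_i)$ and $\beta(e_j)$ are at most $C3^{-l/2}$, so $EW_l^2\le C$.

A cell $e$ contributes $\int_e\xi\,d\beta$ to $W'$, where $\xi(y)=\int_e\operatorname{sign}(y-x)\alpha(dx)$. Condition on $X$ and the first $L$ digits of $Y$. The second moment of this contribution is at most $\beta(e)^2+M_e/n$ times the average of $\xi^2$ over $e$. Both factors have $L^2$ norm at most $C3^{-L}$, so Minkowski's inequality gives $EW'^2\le C$.

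Thus $EW\ge L/4-C$ and $EW^2\le CL^2$. By the Paley–Zygmund inequality, $|W|\ge L/10$ with probability bounded away from zero. If both seminorms were $o_P(\sqrt{\log n})$, then (1) would give $W=o_P(\log n)$. □

### 2.2. Smooth functionals and their properties

*Polynomials.* Fix a probability measure $P$ on an arbitrary measurable space $\mathcal X$, and let $Q$ range over all probability measures there. A functional $f(Q,z)$ may also depend measurably on a variable $z$ in another measurable space.

**Definition 1.** A *polynomial* is a finite sum
$$p(Q,z)=\sum_{j\ge0}\int k_j(z,x_1,\dots,x_j)\,d(Q-P)^{\otimes j}$$
with bounded measurable $k_j$. It has *order $m$* if only terms with $j\ge m$ occur. We write $f=O_m$ if $|f|^2\le r$ for all $Q$ and $z$, where $r$ is a polynomial of order $2m$. The *polynomial topology* is the coarsest in which all polynomials $p(Q)$ are continuous.

**Definition 2.** The functional $f$ is *smooth* (at $P$) if for every $m$ there is a polynomial $p$ with $f=p+O_m$.

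Polynomials are exactly the integrals of bounded kernels against powers of $Q$, so their values at $P_n$ are V-statistics. A polynomial of order $m$ is $O_m$. Sums and bounded multiples of $O_m$ terms are $O_m$, and $O_mO_l=O_{m+l}$. A smooth $f$ is bounded, and $f(Q,z)-f(P,z)=O_1$.

For smooth real $\phi(Q)$ there are bounded symmetric kernels $\phi_j$, centred under $P$ in each argument, such that
$$\phi(Q)=\phi(P)+\sum_{1\le j<m}\int\phi_j\,d(Q-P)^{\otimes j}+O_m\qquad\text{for every }m. \tag{2}$$
The kernels do not depend on $m$, because an $O_m$ term is $O(\epsilon^m)$ at $P+\epsilon(Q-P)$. The first, $\phi_1$, is the influence curve.

*The chain rule.* Call $G(z,u)$ *regular* if it is measurable in $z$ and infinitely differentiable in $u\in\mathbb R^d$, and if it and each derivative are bounded, uniformly in $z$, for $u$ in bounded sets. A *bounded transition kernel* $\pi(z,dz')$ is a measurable family of positive measures with bounded total mass.

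**Lemma 1.** *If $f_1,\dots,f_d$ are smooth and $G$ is regular, then $G(z,f_1,\dots,f_d)$ is smooth. Smoothness and the property $O_m$ are preserved by integrating a variable against $Q$ or against a bounded transition kernel.*

**Proof.** Write $f=p+O_m$ in vector notation. Then $G(z,f)=G(z,p)+O_m$. Taylor expansion about $p(P,z)$ writes $G(z,p)$ as a polynomial plus a term bounded by $C|p-p(P,z)|^m=O_m$. The two integrations take polynomials to polynomials and preserve their order, as one sees by writing $Q=P+(Q-P)$. The Cauchy–Schwarz inequality handles the remainders. □

*The implicit function theorem.* Let $N(x,dt)$ be a bounded transition kernel from $\mathcal X$ to a measurable space $\mathcal T$. Put $\nu_Q=\int N(x,\cdot)\,Q(dx)$, and let $\|\cdot\|_Q$ be the seminorm of $L^2(\nu_Q)$. Let $\mathcal B$ be the bounded measurable real functions on $\mathcal T$. We consider the equation
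$$w=T(Q,w),\qquad w\in\mathcal B, \tag{3}$$
where $T(Q,\cdot)$ maps $\mathcal B$ into itself. Several unknown functions are handled by taking a disjoint union for $\mathcal T$. A real unknown is the value of $w$ at an extra point of mass one.

**Theorem 2.** *Suppose $T(P,w_0)=w_0$, and assume the following.*

(i) *If $w(Q,t)$ is smooth, so is $T(Q,w(Q,\cdot))(t)$.*

(ii) *There is a smooth $A(Q,t,s)$ such that, with $A_Qv(t)=\int A(Q,t,s)v(s)\,\nu_Q(ds)$,*
$$\sup_t\big|T(Q,w_0+v)-T(Q,w_0+v')-A_Q(v-v')\big|\le C(\|v\|_Q+\|v'\|_Q)\,\|v-v'\|_Q$$
*for all $Q$ and all $v,v'\in\mathcal B$ with $\|v\|_Q,\|v'\|_Q\le1$.*

(iii) *The only solution of $v=A_Pv$ in $L^2(\nu_P)$ is zero.*

*Then there are $\delta>0$ and a polynomial neighbourhood $U$ of $P$ such that, for $Q\in U$, equation (3) has exactly one solution $w(Q,\cdot)$ with $\|w-w_0\|_Q\le\delta$. Extended by $w_0$ outside $U$, the functional $w(Q,t)$ is smooth. For $Q\in U$, every $w$ in the same ball satisfies*
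$$\|w-w(Q,\cdot)\|_Q\le C\|w-T(Q,w)\|_Q. \tag{4}$$

**Proof.** Write $A_0=A(P,\cdot,\cdot)$. The operator $A_P$ is Hilbert–Schmidt. By (iii) and the Fredholm alternative, $1-A_P$ is invertible on $L^2(\nu_P)$. Define, for *all* $t$ and $s$,
$$R(t,s)=A_0(t,s)+\big\langle A_0(t,\cdot),(1-A_P)^{-1}A_0(\cdot,s)\big\rangle_{L^2(\nu_P)} .$$
This kernel is bounded. It is jointly measurable because $(1-A_P)^{-1}-1$ has a square integrable kernel. In $L^2(\nu_P)$ we have $R(\cdot,s)=(1-A_P)^{-1}A_0(\cdot,s)$ and $R(t,\cdot)=(1-A_P^*)^{-1}A_0(t,\cdot)$. Consequently, for all $t$ and $s$,
$$R(t,s)-A_0(t,s)=\int A_0(t,u)R(u,s)\,\nu_P(du)=\int R(t,u)A_0(u,s)\,\nu_P(du). \tag{5}$$

Let $R_Q$ be the operator with this fixed kernel and the measure $\nu_Q$. Put
$$E_Q=1-(1+R_Q)(1-A_Q),\qquad E_Q'=1-(1-A_Q)(1+R_Q).$$
Both are integral operators with respect to $\nu_Q$. Their kernels are smooth by Lemma 1 and vanish at $Q=P$ by (5), so they are $O_1$. By (i), $T(Q,w_0)-w_0$ is also $O_1$. Hence there is a polynomial $\rho^2$ of order 2 with
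$$\|T(Q,w_0)-w_0\|_Q^2+\|E_Q\|_{HS}^2+\|E_Q'\|_{HS}^2\le\rho(Q)^2 ,$$
where the Hilbert–Schmidt norms are taken on $L^2(\nu_Q)$.

Define
$$\Psi(v)=v-(1+R_Q)\big(w_0+v-T(Q,w_0+v)\big).$$
When $\rho<1$, its fixed points correspond exactly to solutions of (3). Indeed, $(1+R_Q)e=0$ implies $e=E'_Qe$, hence $\|e\|_Q=0$, and then $e=-R_Qe=0$ everywhere.

The difference $\Psi(v)-\Psi(v')$ equals $E_Q(v-v')$ plus $1+R_Q$ applied to the remainder in (ii). So there is $C_1\ge1$, independent of $Q$, such that on the unit ball
$$\|\Psi(0)\|_Q\le C_1\rho,\qquad \sup_t|\Psi(v)-\Psi(v')|\le C_1\|v-v'\|_Q, \tag{6}$$
$$\|\Psi(v)-\Psi(v')\|_Q\le\big(\rho+C_1\|v\|_Q+C_1\|v'\|_Q\big)\|v-v'\|_Q. \tag{7}$$
Take $\delta=1/(8C_1)$ and $U=\{\rho<\delta/(2C_1)\}$. For $Q\in U$, the map $\Psi$ sends the $\delta$-ball into itself and contracts by a factor $1/2$. By (6), the iterates $v_0=0$, $v_{j+1}=\Psi(v_j)$ converge uniformly on $\mathcal T$, and their limit $v$ is the unique fixed point in the ball. The contraction property also gives (4).

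It remains to prove smoothness. The iterates are defined for every $Q$, and they are smooth by (i) and Lemma 1. For $Q\in U$ they and $v$ lie in the ball of radius $2C_1\rho$, where the contraction factor in (7) is at most $C\rho$. With (6), this gives
$$\sup_t|w(Q,t)-w_0(t)-v_m(Q,t)|\le C_m\,\rho(Q)^m .$$
Outside $U$ the same inequality holds with a larger $C_m$, since $v_m$ is bounded and $\rho$ is bounded below. Thus $w$ is a smooth functional plus $O_m$, for every $m$. □

The proof never compares functions in $L^2(\nu_P)$ with functions in $L^2(\nu_Q)$. These measures may be mutually singular, as they are when $\nu_P$ is continuous and $Q=P_n$. Invertibility passes from one space to the other through (5).

### 2.3. The δ-method, the jackknife and the bootstrap

Let $P_n^*$ be the empirical distribution of a bootstrap sample of size $n$. Let $Q_n$ stand for $P_n$, for $P_n^*$, or for either with one observation deleted. Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(n^{-s})$ for every $s$. We assume that the statistics considered are measurable.

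**Lemma 2.** *If $f(Q)=O_m$, then $E|f(Q_n)|^s=O(n^{-ms/2})$ for all $s>0$. The constant depends only on $s$ and on the degree and kernel bounds of the dominating polynomial. Hence $|f(Q_n)|\le n^{-m/2+\epsilon}$ w.o.p., and $Q_n$ lies in any given polynomial neighbourhood of $P$ w.o.p.*

**Proof.** By taking powers of the dominating polynomial, it suffices to show that $E\int k\,d(Q_n-P)^{\otimes j}=O(n^{-j/2})$. We may centre $k$ in each argument. The expectation is then $Ek(X_{I_1},\dots,X_{I_j})$, where $I_1,\dots,I_j$ are the labels of $j$ draws from $Q_n$ and are independent of the data. Configurations in which some label occurs exactly once contribute zero. In the others at least $j/2$ draws repeat an earlier label, and each repeat has conditional probability $O(1/n)$. □

For a functional $\phi$, let $\phi_{(i)}$ be its value with $X_i$ deleted, and let $\bar\phi$ be the mean of these values. Put
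$$\hat\sigma_n^2=(n-1)\sum_i(\phi_{(i)}-\bar\phi)^2,\qquad t_n=\sqrt n\,\big(\phi(P_n)-\phi(P)\big)/\hat\sigma_n .$$
Let $t_n^*$ be the bootstrap version, centred at $\phi(P_n)$. Write $\Pr^*$ for probability given the data and $\Phi$ for the standard normal distribution function.

**Theorem 3.** *Let $\phi$ be smooth at $P$, with $\sigma^2=\int\phi_1^2\,dP>0$, and let $\epsilon>0$.*

(a) *At $Q=P_n$, the remainder in (2) is $O(n^{-m/2})$ in every $L^s$, $s<\infty$.*

(b) *The distribution function of $\sqrt n(\phi(P_n)-\phi(P))/\sigma$ is uniformly within $O(n^{-1/2})$ of $\Phi$. Almost surely, that of $\sqrt n(\phi(P_n^*)-\phi(P_n))/\sigma$ given the data is within $O(n^{-1/2+\epsilon})$ of $\Phi$, and $\hat\sigma_n^2=\sigma^2+O(n^{-1/2+\epsilon})$.*

(c) *Assume Cramér's condition, $\limsup_{|s|\to\infty}|\int e^{is\phi_1}dP|<1$. Then for constants $b_1,b_2$, uniformly in $x$,*
$$\Pr(t_n\le x)=\Phi(x)-n^{-1/2}\big(b_1+b_2(x^2-1)\big)\Phi'(x)+O(n^{-1+\epsilon}), \tag{8}$$
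*and almost surely*
$$\sup_x\big|{\Pr}^*(t_n^*\le x)-\Pr(t_n\le x)\big|=O(n^{-1+\epsilon}).$$

**Proof.** Part (a) is Lemma 2. For the rest we reduce to U-statistics, and then use the method of Bickel, Götze & van Zwet (1986) and Helmers (1991). We may take $\epsilon$ small, and fixed multiples of it in an exponent are harmless.

Choose a polynomial $p$ with $\phi=p+O_5$. Then w.o.p. $|\phi-p|\le n^{-2}$ at all the $Q_n$ simultaneously. By Markov's inequality and the Borel–Cantelli lemma, this also holds with overwhelming conditional probability for almost every data sequence.

Let $G$ be $P$ or $P_n$, arguing conditionally in the second case, and let $G_n$ be the empirical distribution of a sample $Y_1,\dots,Y_n$ from $G$. Expand $p$ about $G$ as in (2). The kernels $p_j(G;\cdot)$ are polynomials in $G$, so they are uniformly bounded. Lemma 2 therefore applies with $G$ in place of $P$, uniformly in $G$.

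Deleting $Y_i$ changes $p(G_n)$ by $-p_1(G_n;Y_i)/(n-1)+O(n^{-2})$. Hence w.o.p. the jackknife variance is $v(G_n)+O(1/n)$, where
$$v(Q)=\int p_1(Q;x)^2\,Q(dx)$$
is a polynomial with $v(P)=\sigma^2$. Also, w.o.p.,
$$\sqrt n\big(p(G_n)-p(G)\big)=n^{-1/2}\sum_ip_1(G;Y_i)+n^{-3/2}\sum_{i\ne j}p_2(G;Y_i,Y_j)+O(n^{-1/2}).$$
A standardized U-statistic of degree two is within $Cn^{-1/2}$ of normal in Kolmogorov distance, where $C$ depends only on a bound for the kernel and a lower bound for the variance of its projection (Callaert & Janssen, 1978). Since $v(P_n)=\sigma^2+O(n^{-1/2+\epsilon})$ almost surely, (b) follows.

For (c), expand $v(G_n)^{-1/2}$ as well. W.o.p. the studentized statistic is $Z+V+n^{-1/2}b_1(G)+O(n^{-1+\epsilon})$, where
$$Z=n^{-1/2}\sum_if_G(Y_i),\qquad V=n^{-3/2}\sum_{i\ne j}h_G(Y_i,Y_j).$$
Here, with everything evaluated at $G$ and $v_1$ the influence curve of $v$,
$$f_G=v^{-1/2}p_1,\qquad h_G=v^{-1/2}p_2-\tfrac14v^{-3/2}(p_1\otimes v_1+v_1\otimes p_1),$$
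and $b_1(G)=\int h_G(x,x)\,dG$. Put
$$b_2(G)=\tfrac16\int f_G^3\,dG+\iint f_G(x)f_G(y)h_G(x,y)\,dG\,dG .$$

For $|t|\le n^\epsilon$ use $e^{itV}=1+itV+O(t^2V^2)$ and $EV^2=O(1/n)$. Independence and the centring of $h_G$ give
$$Ee^{it(Z+V)}=e^{-t^2/2}\big(1+n^{-1/2}b_2(G)(it)^3\big)+O\big((|t|+t^2)/n\big). \tag{9}$$

For larger $t$ we use the bound
$$\Big|\int e^{isf_G}dG\Big|\le e^{-c\min(1,s^2)},\qquad|s|\le n^{1/2-\epsilon}. \tag{10}$$
Near zero this holds because $f_G$ is bounded with variance one. Elsewhere it follows from Cramér's condition when $G=P$. It carries over almost surely to $G=P_n$ for two reasons. First, $\int|f_{P_n}-f_P|\,dP_n=O(n^{-1/2+\epsilon/2})$. Second, $\sup_{|s|\le\sqrt n}|\int e^{isf_P}d(P_n-P)|\to0$, by Hoeffding's inequality on a grid.

Let $n^\epsilon\le|t|\le n^{1-\epsilon}$ and $l=\lceil n^\epsilon\max(1,n/t^2)\rceil$. Let $V_1$ collect the terms of $V$ with an index at most $l$. For even $k$, a product contributes to $EV_1^k$ only if every index is repeated. It then has at most $k$ distinct indices, of which at most $k/2$ exceed $l$. Thus
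$$E|tV_1|^k\le C_k(|t|\sqrt l/n)^k\le C_kn^{-k\epsilon/2}.$$
Expand $e^{itV_1}$ to degree $k-1$. In each of the polynomially many resulting terms, at least $l-2k$ observations enter only through $Z$. By (10), they contribute a factor at most $C_k\exp(-cn^\epsilon)$. Since $k$ is arbitrary, $Ee^{it(Z+V)}$ is smaller than every power of $n$ in this range.

Together with (9), Esseen's smoothing inequality with cut-off $n^{1-\epsilon}$ gives (8) under $G$, with coefficients $b_i(G)$. These are smooth functions of finitely many polynomials in $G$. Hence $b_i(P_n)-b_i(P)=O(n^{-1/2+\epsilon})$ almost surely, which proves the last claim. □

## 3. Non-parametric likelihood equations

The parameter consists of $\theta\in\mathbb R^k$ and a finite measure $\Lambda$ on a measurable space $\mathcal T$ with measurable points. An observation $x$ exhibits some points of $\mathcal T$, such as event times or uncensored values. Let $N(x,\cdot)$ be their counting measure. The likelihood of $x$ is
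$$\prod_t\Lambda\{t\}^{N(x,\{t\})}\,\exp M(x,\theta,\Lambda). \tag{11}$$
We first describe the permitted functions $M$.

**Definition 3.** The *expressions* $F(z,\theta,\Lambda)$, defined for all $\theta$ and all finite signed $\Lambda$, form the smallest class that contains the coordinates of $\theta$ and the bounded measurable functions of $z$, and is closed under the operations
$$G(z,F_1,\dots,F_d),\qquad\int F(z',\theta,\Lambda)\,\pi(z,dz'),\qquad\int F((z,t),\theta,\Lambda)\,\Lambda(dt).$$
Here $G$ is regular and $\pi$ is a bounded transition kernel.

This allows nested integrals and averages over bounded random effects.

**Lemma 3.** *An expression $F$ is bounded when $|\theta|$ and the total variation of $\Lambda$ are bounded. There are expressions $\dot F$ and $F'$ with*
$$\frac d{d\epsilon}F(z,\theta+\epsilon\tau,\Lambda+\epsilon\mu)\Big|_{\epsilon=0}=\tau^\top\dot F(z,\theta,\Lambda)+\int F'(z,t,\theta,\Lambda)\,\mu(dt).$$
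*If $\theta(Q)$ and $g(Q,t)$ are smooth, so is $F(z,\theta(Q),g(Q,\cdot)\nu_Q)$.*

**Proof.** Use induction over the three operations, with the chain rule, dominated convergence and Lemma 1. For the third operation the new derivative in $\Lambda$ is $F((z,t))+\int F'((z,s),t)\,\Lambda(ds)$. □

A measure carried by the observed points has the form $\Lambda=g\nu_{P_n}$. Up to a constant, the average log likelihood is $L_{P_n}(\theta,g)$, where
$$L_Q(\theta,g)=\int\log g\,d\nu_Q+\int M(x,\theta,g\nu_Q)\,Q(dx).$$
With $W(t)=-\int M'(x,t,\theta,g\nu_Q)\,Q(dx)$, the likelihood equations are
$$\int\dot M\,dQ=0,\qquad gW=1\quad\nu_Q\text{-a.e.} \tag{12}$$

For $u=(\tau,a)\in\mathbb R^k\times L^2(\nu_Q)$, the *information* is the quadratic form
$$I_{Q,\theta,g}(u)=\|a\|_Q^2-D_{Q,\theta,g}(u),$$
where $D_{Q,\theta,g}(u)$ is the second derivative of $\int M\,dQ$ along $(\theta+\epsilon\tau,(1+\epsilon a)g\nu_Q)$. For bounded $a$, it is minus the second derivative of $L_Q$ along this line.

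We maximize over $\mathcal C=\Theta\times\{g:1/K\le g\le K\}$, where $\Theta$ is compact and $K$ is fixed but may be as large as we wish. A point observed once therefore receives mass between $1/(Kn)$ and $K/n$. In the examples we remove the restriction on $g$. Our assumptions are these.

**A1.** $N$ is a bounded transition kernel and $M$ is an expression.

**A2.** $L_P$ has a unique maximizer $(\theta_0,g_0)$ in $\mathcal C$, up to $\nu_P$-null sets. The point $\theta_0$ is interior to $\Theta$, and $2/K\le g_0\le K/2$.

**A3.** The form $I=I_{P,\theta_0,g_0}$ satisfies $I(u)>0$ for $u\ne0$.

Write $\Lambda_0=g_0\nu_P$. The model need not be correct in this section.

**Theorem 4.** *Under A1–A3, after discarding a $\nu_P$-null subset of $\mathcal T$, there are smooth functionals $\theta(Q)$ and $g(Q,t)$, equal to $\theta_0$ and $g_0$ at $P$, with the following property. W.o.p., $(\theta(Q_n),g(Q_n,\cdot))$ solves (12) and is the unique maximizer of $L_{Q_n}$ in $\mathcal C$, up to $\nu_{Q_n}$-null sets.*

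*Consequently, for every real expression $\kappa(\theta,\Lambda)$, the estimator $\kappa(\hat\theta,\hat\Lambda)$ agrees w.o.p. with a smooth functional. It has the expansion (2) to all orders, and Theorem 3 applies to it under the conditions stated there.*

The proof needs a substitute for weak compactness. Let $Q_\iota\to P$ be a net converging in the polynomial topology, and abbreviate $\nu_{Q_\iota}$ and $\|\cdot\|_{Q_\iota}$ to $\nu_\iota$ and $\|\cdot\|_\iota$. For $a\in L^2(\nu_P)$, write $a_\iota\rightharpoonup a$ if $\|a_\iota\|_\iota$ is bounded and $\int fa_\iota\,d\nu_\iota\to\int fa\,d\nu_P$ for all bounded measurable $f$. Let $\mu_Q$ denote the image of any power $Q^{\otimes j}$ under a bounded transition kernel.

**Lemma 4.** (a) *If $\|a_\iota\|_\iota$ is bounded, some subnet satisfies $a_\iota\rightharpoonup a$. Whenever $a_\iota\rightharpoonup a$, we have $\|a\|_P\le\liminf\|a_\iota\|_\iota$.*

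(b) *If $a_\iota\rightharpoonup a$ and $h(z,t)$ is bounded and measurable, then*
$$\int\Big|\int ha_\iota\,d\nu_\iota-\int ha\,d\nu_P\Big|^2d\mu_{Q_\iota}\to0 .$$

(c) *If $\theta_\iota\to\theta$, and $g_\iota\rightharpoonup g$ with the $g_\iota$ uniformly bounded, then for every expression $F$,*
$$\int|F(z,\theta_\iota,g_\iota\nu_\iota)-F(z,\theta,g\nu_P)|^2\,d\mu_{Q_\iota}\to0 .$$

**Proof.** By Tychonoff's theorem, all the integrals $\int fa_\iota\,d\nu_\iota$ converge along a subnet. The limit is linear in $f$ and bounded by $\|f\|_P\liminf\|a_\iota\|_\iota$. Riesz's theorem gives (a).

Part (b) is clear if $h$ is a finite sum of products of bounded functions of $z$ and of $t$. In general, approximate $h$ by such a sum $\tilde h$ in $L^2(\mu_P\otimes\nu_P)$. By Cauchy–Schwarz, the errors are controlled by the integrals of $(h-\tilde h)^2$ against $\mu_Q\otimes\nu_Q$ and $\mu_Q\otimes\nu_P$. These are polynomials in $Q$, so they converge along the net.

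Prove (c) by induction on $F$, for all $\mu_Q$ at once. The first operation is Lipschitz on bounded sets. The second replaces $\mu_Q$ by its image under $\pi$. For the third, replace the integrand by its limit, using the induction hypothesis for $\mu_Q\otimes\nu_Q$, and then apply (b). □

**Proof of Theorem 4.** Let $\mathcal C_\delta(Q)$ be the subset of $\mathcal C$ where $|\theta-\theta_0|+\|g-g_0\|_Q\le\delta$. It is convex for small $\delta$.

*Step 1: localization.* For every $\delta>0$ and all $Q$ near $P$, each point of $\mathcal C$ with $L_Q\ge L_Q(\theta_0,g_0)$ lies in $\mathcal C_\delta(Q)$.

Otherwise there is a net of counterexamples with $Q_\iota\to P$, $\theta_\iota\to\theta$ and $g_\iota\rightharpoonup g$, where $(\theta,g)\in\mathcal C$. We have
$$\log g_\iota\le\log g+(g_\iota-g)/g-(g_\iota-g)^2/(2K^2).$$
With Lemma 4(c), this gives
$$L_P(\theta_0,g_0)+\limsup\|g_\iota-g\|_\iota^2/(2K^2)\le L_P(\theta,g).$$
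By A2, $\theta=\theta_0$ and $\|g_\iota-g_0\|_\iota\to0$, a contradiction.

*Step 2: local concavity.* Suppose that $Q_\iota\to P$, and that points $(\theta_\iota,g_\iota)$ of $\mathcal C$ satisfy $\theta_\iota\to\theta_0$ and $\|g_\iota-g_0\|_\iota\to0$. Suppose also that $\tau_\iota\to\tau$ and $a_\iota\rightharpoonup a$. Then $g_\iota a_\iota\rightharpoonup g_0a$.

The form $D$ integrates the second derivatives of $M$ against $Q$ and at most two copies of $ga\,\nu_Q$. Replace these derivatives by their limits, using Lemma 4(c) and Cauchy–Schwarz, and then apply Lemma 4(b) at most twice. In the obvious notation,
$$D_\iota(u_\iota)\to D(u),\qquad\liminf I_\iota(u_\iota)\ge I(u). \tag{13}$$
If $|\tau_\iota|^2+\|a_\iota\|_\iota^2=1$ and $\limsup I_\iota(u_\iota)\le0$, then $u=0$ by A3. But then (13) gives $I_\iota(u_\iota)\to1$, which is impossible. Hence, for some $\delta>0$ and all $Q$ near $P$,
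$$I_{Q,\theta,g}(u)\ge c(|\tau|^2+\|a\|_Q^2)\quad\text{on }\mathcal C_\delta(Q). \tag{14}$$
So $L_Q$ is strictly concave there. By Step 1, a solution of (12) in $\mathcal C_\delta(Q)$ is the unique maximizer in $\mathcal C$.

*Step 3: the implicit function.* By A2, (12) holds at $(P,\theta_0,g_0)$. Discard a null set so that $g_0W_0=1$ everywhere. Let $\chi$ be bounded with bounded derivatives of all orders, and let $\chi(y)=1/y$ on $[1/K,K]$. Apply Theorem 2 to $w=(\theta,g)$ and
$$T(Q,\theta,g)=\Big(\theta+\int\dot M\,dQ,\ \chi(W)\Big).$$

Condition (i) follows from Lemmas 1 and 3. The same lemmas show that the derivative of $T$ at $w_0$ has a smooth kernel. On the unit ball, the second derivative in directions $(\tau,v)$ and $(\tau',v')$ is bounded, uniformly in $t$ and $Q$, by
$$C\Big(|\tau|+\int|v|\,d\nu_Q\Big)\Big(|\tau'|+\int|v'|\,d\nu_Q\Big).$$
This gives (ii).

For (iii), suppose $A_P$ fixes $(\tau,g_0a)$, and let $\partial$ denote differentiation in the direction $u=(\tau,a)$. Then $\partial\int\dot M\,dP=0$ and $a+g_0\,\partial W=0$. Therefore
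$$I(u)=\int a\,(a+g_0\,\partial W)\,d\nu_P-\tau^\top\partial\!\int\dot M\,dP=0,$$
so $u=0$. We obtain smooth functionals $\theta(Q)$ and $g(Q,t)$.

*Step 4: removing the cut-off.* Evaluated at these functionals, $W$ is smooth, so $\int(W-W_0)^4\,d\nu_Q=O_4$. Every atom of $\nu_{Q_n}$ has mass at least $1/n$. By Lemma 2, w.o.p.,
$$\max_{t:\,\nu_{Q_n}\{t\}>0}|W(t)-W_0(t)|^4\le n^{-1+\epsilon}. \tag{15}$$
Thus $g=\chi(W)=1/W$ lies in $(1/K,K)$ at every observed point, and (12) holds. By Lemma 2 again, w.o.p. $Q_n$ lies in the required neighbourhoods and the solution lies in $\mathcal C_\delta(Q_n)$. Step 2 identifies it with the maximizer. The assertion about $\kappa$ follows from Lemma 3. □

## 4. Efficiency of the NPMLE

The score in the direction $u=(\tau,a)$ is
$$S_u(x)=\int a(t)\,N(x,dt)+\tau^\top\dot M(x)+\int M'(x,t)a(t)\,\Lambda(dt),$$
evaluated at $(\theta_0,\Lambda_0)$ unless stated otherwise. Call the model *correct* if, for bounded $a$ and small $\epsilon$, the parameter $(\theta_0+\epsilon\tau,(1+\epsilon a)\Lambda_0)$ corresponds to a distribution whose density with respect to $P$ is the ratio of the likelihoods (11). In this ratio $\Lambda\{t\}/\Lambda_0\{t\}$ is read as $1+\epsilon a(t)$. Efficiency refers to the tangent space spanned by these paths.

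Let $I(u,u')$ be the bilinear form of $I$, and let $d\kappa(u)$ be the derivative of $\kappa$ in the direction $u$. The operator of $I$ is the identity plus an operator with bounded kernel. By A3 and the Fredholm alternative there is a unique $u_\kappa$ with $I(u_\kappa,\cdot)=d\kappa$, and it has a bounded version.

**Theorem 5.** *Under A1–A3, the influence curve of $\kappa(\hat\theta,\hat\Lambda)$ is $S_{u_\kappa}$, $P$-almost everywhere. If the model is correct, then:*

(a) *The estimator is asymptotically efficient, with variance $\sigma^2=I(u_\kappa)$.*

(b) *Treat $\theta$ and the masses at the observed points as a finite-dimensional parameter. Then $n$ times the variance estimate for $\kappa$ given by the inverse observed information converges almost surely to $\sigma^2$.*

(c) *Twice the log likelihood ratio for $\theta=\theta_0$, with both maxima taken in $\mathcal C$, converges in distribution to $\chi^2_k$.*

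**Proof.** Take $Q_\epsilon=(1+\epsilon h)P$, with $h$ bounded and centred. By smoothness, $\theta(Q_\epsilon)$ and $g(Q_\epsilon,t)$ are differentiable at $\epsilon=0$, uniformly in $t$. So the cut-off is inactive for small $\epsilon$, and the parameter $(\theta_\epsilon,\Lambda_\epsilon)$ moves in a bounded direction $u_h$.

By (12), $\int S_u(x;\theta_\epsilon,\Lambda_\epsilon)\,dQ_\epsilon=0$ for all bounded $u$. Differentiating, and using $W_0\Lambda_0=\nu_P$, gives $\int S_uh\,dP=I(u,u_h)$. Hence
$$d\kappa(u_h)=I(u_\kappa,u_h)=\int S_{u_\kappa}h\,dP ,$$
which identifies the influence curve.

In a correct model $I(u,u')=\int S_uS_{u'}\,dP$. So $S_{u_\kappa}$ is both a score and a gradient of $\kappa$, that is, the efficient influence function. An estimator which is asymptotically linear with this function is regular and efficient (van der Vaart, 1998, Lemma 25.23). This proves (a).

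The quantity in (b) is $\sup_u\{2\,d\kappa(u)-I_{Q,\theta,g}(u)\}$, computed at $P_n$ and the estimate. Along any net as in Step 2, it converges to $I(u_\kappa)$. For the lower bound, insert $u_\kappa$. For the upper bound, the maximizing directions are bounded by (14), so Lemma 4 and (13) apply. By Lemma 2, $P_n$ and the estimate almost surely enter and remain in any given neighbourhood and any $\mathcal C_\delta(P_n)$. This proves (b).

Write $\tau^\top\tilde I\tau=\min_aI(\tau,a)$. Applied to linear functions of $\theta$, the preceding arguments show that $\sqrt n(\hat\theta-\theta_0)$ is asymptotically $N(0,\tilde I^{-1})$. They also show that the forms $\min_aI_\iota(\tau,a)$ converge to $\tau^\top\tilde I\tau$.

Put $\tau=\theta_0-\hat\theta$. By Step 1, the maximizer under $\theta=\theta_0$ eventually lies in every $\mathcal C_\delta(P_n)$. Taylor expansion about the NPMLE then bounds the loss in $L_{P_n}$ below by $\frac12\tau^\top\tilde I\tau\,(1+o(1))$. Moving from the NPMLE in the bounded direction $(\tau,a)$ that minimizes $I(\tau,\cdot)$ gives the matching upper bound. This move stays in $\mathcal C$ by (15), and (c) follows. □

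**Example 1.** *The gamma frailty model.* A cluster has $J\ge2$ members, with observed covariate paths $Z_j(t)$ and censoring times in $[0,1]$. The paths are bounded and jointly measurable. An independent frailty $\xi$ is gamma distributed with mean one and variance $\gamma$. Given all these, the lifetimes are independent with hazard measures $\xi e^{\beta^\top Z_j(t)}\Lambda(dt)$.

Assume that $\Lambda_0$ is finite, continuous and non-zero, and that $\int\operatorname{Cov}(Z_1(t))\,\Lambda_0(dt)$ is positive definite. Given the covariates, let all censoring times equal 1 with positive probability. Let $(\beta_0,\gamma_0)$ be interior to a compact $\Theta\subset\{\gamma>0\}$.

Write $Y_j$ for the at-risk indicators, $d$ for the number of observed failures, and $H=\int\sum_jY_je^{\beta^\top Z_j}d\Lambda$. Then
$$M=\sum_{\text{failures}}\beta^\top Z_j(T_j)+\sum_{0\le i<d}\log(1+i\gamma)-(1/\gamma+d)\log(1+\gamma H).$$
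For $\theta\in\Theta$ and $\Lambda\ge0$ this agrees with an expression, so A1 holds. Also
$$W(t)=\int\frac{1+\gamma d}{1+\gamma H}\sum_jY_j(t)e^{\beta^\top Z_j(t)}\,dQ. \tag{16}$$
Scores have mean zero, so $g_0=1/W_0$, and this is bounded away from zero and infinity.

Given the covariates, the joint survival function of two members is $(1+\gamma H_1(s)+\gamma H_2(t))^{-1/\gamma}$, where $H_j(t)=\int_0^te^{\beta^\top Z_j}d\Lambda$. With its margins fixed in $(0,1)$, it has a strictly positive derivative in $\gamma$, by strict superadditivity of $(1+y)\log(1+y)$. So the distribution of the data determines $\gamma$, then $H_1$, and then $\beta$ and $\Lambda$ by the covariance condition. The Kullback–Leibler inequality gives A2 for all large $K$.

A null vector of $I$ is bounded and has zero score, so the joint survival function has zero derivative in its direction. The same steps show that its $\gamma$ component vanishes, then the derivative of $H_1$, and then its other components. Thus A3 holds.

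Finally, the restriction on $g$ can be dropped; compare Murphy (1994). Let $\mathcal R$ be the event that someone is at risk at time 1. For every $\Lambda\ge0$,
$$M\le C-\int\log(1+\Lambda[0,t])\,N(x,dt)-c\,1_{\mathcal R}\log(1+\Lambda[0,1]).$$
Use $\log y\le\eta y-\log\eta$ and $\int(1+\Lambda[0,t])^{-1}\Lambda(dt)\le\log(1+\Lambda[0,1])$ to obtain
$$L_Q\le C_\eta-\big(c\,Q(\mathcal R)-\eta\big)\log(1+\Lambda[0,1]).$$
W.o.p. $Q_n(\mathcal R)\ge P(\mathcal R)/2$. Taking $\eta$ small, we see that a maximizer over $\Theta$ and all $\Lambda$ then exists and has total mass bounded by a constant. It satisfies $gW=1$, so by (16) it lies in $\mathcal C$ for a fixed large $K$. Theorem 5 and parts (b) and (c) of Theorem 3 therefore apply to this NPMLE.

**Example 2.** *Censoring by arbitrary sets.* This is Gill's Example 2 with random sets. Let $X$ have distribution $F$ on $\mathcal T$, and let $B$ be an independent, observed random set with jointly measurable indicator. We see $X$ if $X\in B$, and otherwise only that $X\notin B$. Assume that $\Pr(t\in B)\ge c$ for all $t$, and that $F(B^c)\ge c$ almost surely.

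Maximizing over distributions carried by the uncensored values is equivalent to using (11) with $M=1\{X\notin B\}\log\Lambda(B^c)-\Lambda(\mathcal T)$. Here $g_0(t)=1/\Pr(t\in B)$. The function $L_Q$ is strictly concave and $I(a)\ge\|a\|_P^2$. So A2 and A3 hold, and an interior maximizer in $\mathcal C$ is a maximizer over all $g$.

For A1, alter the logarithm below $c^2/(2K)$. By the argument for (15), w.o.p. this does not change the likelihood on $\mathcal C$. Theorem 4 therefore applies, whatever the complexity of the sets. For $\kappa=\int f\,d\Lambda$, with $f$ bounded and $\int f\,dF=0$, the direction $u_\kappa$ has $F$-mean zero, because $I(a,1)=\int a\,dF$. Directions of mean zero give true submodels, and the proof of efficiency needs only these.

**Note.** Gill argued that the choice between discrete extensions of a continuous model matters only through the score equations. Inequality (4) makes this quantitative. Suppose another extension changes (12) by $O(1/n)$, uniformly over the observed points. Then, for a small fixed $\delta$, w.o.p. each of its solutions in $\mathcal C_\delta(P_n)$ gives an estimate of $\kappa$ within $O(1/n)$ of ours. It has the same influence curve and the same Berry–Esseen rate, provided it exists w.o.p.

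## References

1. P. M. Anselone (1971), *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall.
2. P. J. Bickel, F. Götze & W. R. van Zwet (1986), The Edgeworth expansion for U-statistics of degree two, *Ann. Statist.* **14**, 1463–1484.
3. H. Callaert & P. Janssen (1978), The Berry–Esseen theorem for U-statistics, *Ann. Statist.* **6**, 417–421.
4. J.-F. Chassagneux, L. Szpruch & A. Tse (2022), Weak quantitative propagation of chaos via differential calculus on the space of measures, *Ann. Appl. Probab.* **32**, 1929–1969.
5. G. Cheng & J. Z. Huang (2010), Bootstrap consistency for general semiparametric M-estimation, *Ann. Statist.* **38**, 2884–2915.
6. G. Cheng & M. R. Kosorok (2008), Higher order semiparametric frequentist inference with the profile sampler, *Ann. Statist.* **36**, 1786–1818.
7. D. Clayton & J. Cuzick (1985), Multivariate generalizations of the proportional hazards model, *J. Roy. Statist. Soc. Ser. A* **148**, 82–117.
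8. R. M. Dudley (1992), Fréchet differentiability, p-variation and uniform Donsker classes, *Ann. Probab.* **20**, 1968–1982.
9. R. M. Dudley & R. Norvaiša (2011), *Concrete Functional Calculus*, Springer.
10. R. D. Gill (1987), *Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part I)*, Report MS-R8709, CWI, Amsterdam; also *Scand. J. Statist.* **16** (1989), 97–128.
11. R. D. Gill & A. W. van der Vaart (1993), Non- and semi-parametric maximum likelihood estimators and the von Mises method: II, *Scand. J. Statist.* **20**, 271–288.
12. A. González-Sanz & S. Hundrieser (2023), Weak limits for empirical entropic optimal transport: beyond smooth costs, arXiv:2305.09745.
13. M. Gu (1992), On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship, *Canad. J. Statist.* **20**, 399–414.
14. R. Helmers (1991), On the Edgeworth expansion and the bootstrap approximation for a Studentized U-statistic, *Ann. Statist.* **19**, 470–484.
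15. Y. Hirose (2016), On differentiability of implicitly defined function in semi-parametric profile likelihood estimation, arXiv:1601.01434.
16. B. Jourdain & A. Tse (2021), Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions, *Electron. J. Probab.* **26**.
17. T. L. Lai & J. Q. Wang (1993), Edgeworth expansions for symmetric statistics with applications to bootstrap methods, *Statist. Sinica* **3**, 517–542.
18. L. Lovász & B. Szegedy (2006), Limits of dense graph sequences, *J. Combin. Theory Ser. B* **96**, 933–957.
19. T. Lyons (1991), On the non-existence of path integrals, *Proc. Roy. Soc. London Ser. A* **432**, 281–290.
20. T. Lyons (1998), Differential equations driven by rough signals, *Rev. Mat. Iberoamericana* **14**, 215–310.
21. R. von Mises (1947), On the asymptotic distribution of differentiable statistical functions, *Ann. Math. Statist.* **18**, 309–348.
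22. S. A. Murphy (1994), Consistency in a proportional hazards model incorporating a random effect, *Ann. Statist.* **22**, 712–731.
23. S. A. Murphy (1995), Asymptotic theory for the frailty model, *Ann. Statist.* **23**, 182–198.
24. S. A. Murphy & A. W. van der Vaart (2000), On profile likelihood, *J. Amer. Statist. Assoc.* **95**, 449–465.
25. E. Parner (1998), Asymptotic theory for the correlated gamma-frailty model, *Ann. Statist.* **26**, 183–214.
26. J. A. Reeds (1976), *On the definition of von Mises functionals*, Research Report S-44, Harvard University.
27. P. Rigollet & A. J. Stromme (2022), On the sample complexity of entropic optimal transport, arXiv:2206.13472.
28. A. W. van der Vaart (1995), Efficiency of infinite dimensional M-estimators, *Statist. Neerlandica* **49**, 9–30.
29. A. W. van der Vaart (1998), *Asymptotic Statistics*, Cambridge University Press.
30. D. Zeng & D. Y. Lin (2010), A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data, *Statist. Sinica* **20**, 871–910.
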